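\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\GG}{\overline{\mathcal{G}}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{ass}[thrm]{Assumption}
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{cor}[thrm]{Corollary}
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{ex}[thrm]{Example}
\newtheorem{rremark}[thrm]{Remark}

\title{Narrow Universal Approximation\\ with Arbitrary Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous activation function makes shallow networks universal exactly when it is not a polynomial. For networks of bounded width and arbitrary depth, the standard result is only a sufficient condition: Kidger and Lyons obtain width $n+m+2$, for $n$ inputs and $m$ outputs, from a differentiability hypothesis. We show that the governing property is approximate injectivity of a single neuron. Every continuous activation function is of one of three types: its minimum width is $n+O(m)$, or lies between $2n$ and $O(n+m)$, or is infinite. All three types occur. For activation functions of locally bounded variation, we characterize exactly when width $n+m+2$ suffices in all dimensions. For non-affine activation functions with finitely many monotone pieces there is a dichotomy. If the set on which the function varies has Assouad dimension one, then width $n+m+2$ suffices. Otherwise no width does, in the uniform norm or in any $L^p$. In particular, every strictly increasing, non-affine, continuous function is a universal activation at width $n+m+2$, even if its derivative vanishes almost everywhere. On the other hand, there are H\"older continuous sigmoids for which one wide layer is universal, but no amount of depth compensates for bounded width.
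\end{abstract}

\section{Introduction}

A feed-forward network can be enlarged by widening it or by deepening it. For widening, the role of the activation function has long been understood. Every continuous sigmoid gives a universal approximator \cite{Cy}, and a continuous activation function does so if and only if it is not a polynomial \cite{LLPS}. For deepening, \cite{HS} shows that ReLU networks from $\rr^n$ to $\rr^m$ are universal at width $n+m$. In \cite{KL}, width $n+m+2$ is obtained for each continuous non-affine activation function that is continuously differentiable, with non-zero derivative, at some point. This leaves the following question: \textit{``For which activation functions can depth take the place of width?''}

Much subsequent work has sharpened the width for particular families of activation functions; see \cite{PYLS,Hw,RCG,SKHP,CW}. It is also known that certain nowhere differentiable functions are admissible \cite[Proposition 4.15]{KL}, \cite{GJM}. To our knowledge, all existing constructions pass information from one layer to the next through neurons that imitate the identity map. They say nothing when no such neuron exists.

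Our starting point is \cite{KB}. It is shown there that a feature map preserves universality when it is injective, and that a surjective readout map does so when it has a section. We apply approximate forms of these two conditions to a single neuron. The first turns out to be necessary for any width below $2n$. Together they are sufficient for width $n+m+2$, and the second is automatic for non-constant functions of locally bounded variation. The main consequences are as follows.

\subsection*{Implication: Depth Cannot Always Replace Width}
For a non-affine monotone activation function, bounded width is universal exactly when the set on which the function increases has Assouad dimension one. The Cantor function is therefore a continuous sigmoid, covered by \cite{Cy}, that is not universal at any bounded width. There are such sigmoids with H\"older exponent arbitrarily close to $1$, and for an explicit family of them we determine the exact rate at which the error decays with the width. This range of exponents is sharp: a non-affine function that is locally H\"older with every exponent below $1$ is universal at width $n+m+2$.

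\subsection*{Implication: Derivatives Are Not Needed}
In \cite{KB}, narrow layers with a continuous, strictly increasing activation function are shown to be harmless when placed before a network that is already universal. We show that such layers are universal on their own at width $n+m+2$, unless the activation function is affine. This includes singular functions, such as Minkowski's question mark function, to which \cite{KL} does not apply. Moreover, no continuous activation function improves on their minimum width by more than two neurons.

\subsection*{Implication: There is a Gap Between Width $n$ and Width $2n$}
Fix the number of outputs. For every continuous activation function, the minimum width is either $n+O(1)$ or at least $2n$. A Weierstrass-type function has minimum width $2n+O(1)$, so the gap cannot be enlarged.

\medskip
Section~\ref{s_back} fixes the terminology. Section~\ref{s_main} states the results and their applications, and Section~\ref{s_conc} concludes. All proofs are in the appendix.

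\section{Background}\label{s_back}

\subsection{Networks and Minimum Width}
An \textit{activation function} is a continuous map $\sigma:\rr\to\rr$. A \textit{network} is a map
\[
W_{L+1}\circ\sigma\bullet W_L\circ\dots\circ\sigma\bullet W_1,\qquad L\geq1,
\]
where the $W_j$ are affine and $\bullet$ denotes component-wise composition. Its \textit{width} is the largest dimension of a hidden layer. We write $\NN^\sigma_{n,m;w}$ for the networks from $\rr^n$ to $\rr^m$ of width at most $w$ and any depth. The \textit{minimum width} $w_\sigma(n,m)$ is the least $w$ for which $\NN^\sigma_{n,m;w}$ is dense in $C(\rr^n,\rr^m)$ for uniform convergence on compacts. It is $\infty$ if there is no such $w$. By \cite{HS},
\begin{equation}\label{eq_HS}
w_{\mathrm{ReLU}}(n,m)\leq n+m .
\end{equation}

\subsection{Neurons and Ramps}
A \textit{neuron} of $\sigma$ is a function on $[0,1]$ of the form
\[
g(t)=c\,\sigma(p+ht)+d,\qquad c,d,p\in\rr,\quad h>0 .
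\]
Thus, a neuron is an affinely rescaled piece of the graph of $\sigma$. A \textit{ramp} is a continuous non-decreasing map of $[0,1]$ onto itself. We call $\sigma$ \textit{piecewise monotone} if $\rr$ is a union of finitely many intervals on each of which $\sigma$ is monotone, not necessarily strictly.

\subsection{Assouad Dimension}
Let $S_\sigma$ be the set of points that have no neighborhood on which $\sigma$ is constant. A set $S\subseteq\rr$ is \textit{$s$-homogeneous} if there is a constant $C$ such that, for every bounded interval $I$ and every integer $k\geq1$, the set $S\cap I$ is covered by at most $Ck^s$ intervals of length $|I|/k$. The \textit{Assouad dimension} $\dim_A S$ is the infimum of these $s$.

The set $S$ is \textit{porous} if there is an $\epsilon>0$ such that every bounded interval $I$ contains an open interval of length $\epsilon|I|$ that misses $S$. By \cite{Lu}, $S$ is porous if and only if $\dim_A S<1$.

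\section{Main Results}\label{s_main}

The first condition asks that a neuron can be an almost injective feature map.

\begin{ass}[Almost Injective Neurons]\label{ass_F}
For every $\delta>0$ there is a neuron all of whose level sets have diameter less than $\delta$.
\end{ass}

The second replaces the requirement that a readout map has a section.

\begin{ass}[Almost Monotone Neurons]\label{ass_R}
There is a $\kappa>0$ such that, for every $\delta>0$, some neuron is uniformly within $\delta$ of a ramp $r$ with $r(2/3)-r(1/3)\geq\kappa$.
\end{ass}

Our first two theorems require no regularity of $\sigma$ beyond continuity.

\begin{thrm}[General Version]\label{thrm_general}
Every activation function $\sigma$ is of exactly one of the following types. Here $C$ depends only on $\sigma$, and each statement holds for all $n,m\geq1$.
\begin{enumerate}[(I)]
\item $w_\sigma(n,m)\leq n+Cm$.
\item $2n\leq w_\sigma(n,m)\leq C(n+m)$.
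\item $w_\sigma(n,m)=\infty$.
\end{enumerate}
It is of type I or II if and only if, for some $q$, some injective non-affine function on $[0,1]$ is a uniform limit of networks in $\NN^\sigma_{1,1;q}$. In that case $w_\sigma(n,m)\leq q(n+m+2)$, and $\sigma$ is of type I if and only if Assumption~\ref{ass_F} holds.
\end{thrm}

The lower bound in type II is already visible in the first layer.

\begin{thrm}[Assumption~\ref{ass_F} is Necessary]\label{thrm_gap}
If Assumption~\ref{ass_F} fails, then there is a $c>0$ such that, for every $n$, every network $F:\rr^n\to\rr$ with at most $2n-1$ neurons in its first hidden layer satisfies
\[
\sup_{\|x\|\leq1}\big|F(x)-\|x\|^2\big|\geq c/n^2 .
\]
In particular, $w_\sigma(n,m)\geq2n$ for all $n$ and $m$.
\end{thrm}

When both assumptions hold, $\sigma$ is nearly as economical as any activation function can be.

\begin{thrm}[Two Extra Neurons Suffice]\label{thrm_two}
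Let $\sigma$ be non-affine and satisfy Assumptions~\ref{ass_F} and~\ref{ass_R}. Then, for every activation function $\tilde\sigma$ and all $n$ and $m$,
\[
w_\sigma(n,m)\leq w_{\tilde\sigma}(n,m)+2 .
\]
In particular, $w_\sigma(n,m)\leq n+m+2$.
\end{thrm}

The proof treats neurons as registers, as in \cite{HS,KL}, and has an encoding and a decoding phase, as in \cite{PYLS}. The new difficulty is that a register may be distorted at every layer. The distortion of an input can be tracked forwards in time, and that of an output can be compensated backwards in time. Doing both at once is circular. Reading an input more precisely takes more layers, which makes later readings slower, and this in turn raises the precision required of the first reading. We break the circle by showing that a singular neuron can have arbitrarily many fixed points that attract from one side. These store an input for as long as needed.

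\begin{prop}[Verifying the Assumptions]\label{prop_verify}
Assumption~\ref{ass_R} holds if $\sigma$ is non-constant and of bounded variation on some compact interval. Both assumptions hold in each of the following cases:
\begin{enumerate}[(i)]
\item $\sigma$ is strictly monotone on some interval,
\item $\sigma$ has a finite non-zero derivative at some point,
\item on some compact interval, $\sigma$ is non-constant and $\alpha$-H\"older for every $\alpha<1$.
\end{enumerate}
\end{prop}

Case (ii) contains the hypothesis of \cite{KL}. The first statement yields an exact characterization.

\begin{cor}[Bounded Variation Version]\label{cor_BV}
If $\sigma$ has locally bounded variation, then the following are equivalent:
\begin{enumerate}[(i)]
\item $w_\sigma(n,m)\leq n+m+2$ for all $n$ and $m$,
\item $w_\sigma(n,m)<2n$ for some $n$ and $m$,
\item $\sigma$ is non-affine and satisfies Assumption~\ref{ass_F}.
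\end{enumerate}
\end{cor}

For piecewise monotone functions type II does not occur, and the type can be read from $S_\sigma$.

\begin{thrm}[Geometric Version]\label{thrm_geom}
Let $\sigma$ be piecewise monotone and non-affine.
\begin{enumerate}[(i)]
\item If $\dim_A S_\sigma=1$, then $w_\sigma(n,m)\leq n+m+2$ for all $n$ and $m$.
\item If $\dim_A S_\sigma<1$, then $w_\sigma(n,m)=\infty$ for all $n$ and $m$. More precisely, if $S_\sigma$ is $s$-homogeneous with $s<1$, then there is a $c>0$ such that, for all $n$, $w$ and $F\in\NN^\sigma_{n,1;w}$,
\begin{equation}\label{eq_rate}
\int_{[0,1]^n}|F(x)-x_1|\,dx\geq c\,w^{-1/(1-s)} .
\end{equation}
\end{enumerate}
\end{thrm}

By \eqref{eq_rate}, the same dichotomy holds for density in $L^p([0,1]^n,\rr^m)$ for each $1\leq p<\infty$.

\begin{rremark}[What is Not Settled]
We do not know whether Assumption~\ref{ass_R} can be removed from Theorem~\ref{thrm_two}, or whether the constant $2$ there is optimal. For general $\sigma$, our criterion for type III refers to scalar networks and not to a single neuron.
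\end{rremark}

\subsection{Sigmoids for Which No Width Suffices}
The Cantor function, extended by constants, has $\dim_A S_\sigma=\log2/\log3$ and is therefore of type III. The following variants show that the exponent in \eqref{eq_rate} is sharp.

\begin{prop}[Exact Rate at Unlimited Depth]\label{prop_cantor}
Let $q,r\geq2$ be integers, $b=qr$, and $s=\log q/\log b$. Let $\sigma$ be the distribution function of $\sum_{i\geq1}d_ib^{-i}$, where the $d_i$ are independent and uniform on $\{0,\dots,q-1\}$. Then $\sigma$ is a non-decreasing $s$-H\"older sigmoid, and
\[
\sup_f\ \inf_{F\in\NN^\sigma_{n,1;w}}\ \sup_{x\in[0,1]^n}|F(x)-f(x)|\ \asymp\ w^{-1/(1-s)} .
\]
Here $f:[0,1]^n\to[0,1]$ ranges over the functions that are $1$-Lipschitz for the maximum norm, and the constants depend only on $n$, $q$ and $r$.
\end{prop}

With $r=2$ and $q$ large, $s$ is arbitrarily close to $1$. Hence no single exponent $\alpha<1$ suffices in Proposition~\ref{prop_verify} (iii).

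\subsection{An Activation Function that Doubles the Width}

\begin{ex}[Type II Occurs]\label{ex_W}
The function $\sigma(x)=\sum_{j\geq0}2^{-j}\dist(4^jx,\mathbb{Z})$ satisfies
\[
2n\leq w_\sigma(n,m)\leq2(n+m+2).
\]
\end{ex}

\subsection{Narrow Non-Euclidean Networks}

\begin{cor}[Non-Euclidean Version]\label{cor_geo}
Let $\phi:\mathcal X\to\rr^n$ be continuous and injective, let $\rho:\rr^m\to\mathcal Y$ be a continuous surjection with a continuous section, and let $\sigma$ be as in Theorem~\ref{thrm_two}. Then
\[
\{\rho\circ F\circ\phi:\,F\in\NN^\sigma_{n,m;w}\}
\]
is dense in $C(\mathcal X,\mathcal Y)$, for the compact-open topology, when $w=n+m+2$. If $\phi$ and $\rho$ are homeomorphisms then, for every activation function $\sigma$, this set is dense if and only if $w\geq w_\sigma(n,m)$.
\end{cor}

The second statement applies to the Riemannian logarithm and exponential maps of Cartan-Hadamard manifolds. Our classification therefore holds for the networks on hyperbolic spaces and on positive-definite matrices that are studied in \cite{KB}.

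\section{Conclusion}\label{s_conc}
Theorem~\ref{thrm_general} divides all continuous activation functions into three types according to the growth of their minimum width. Corollary~\ref{cor_BV} identifies the functions of locally bounded variation for which the conclusion of \cite{KL} holds. Theorem~\ref{thrm_geom} decides universality at bounded width for every piecewise monotone activation function. In that class, the counterpart of the non-polynomiality condition of \cite{LLPS} is that $\sigma$ is non-affine and varies on a set of Assouad dimension one.

\appendix
\section{Proofs}

Sections~\ref{a_neurons} and~\ref{a_sim} contain the construction behind the upper bounds. The main results are proved in Section~\ref{a_main}, and their applications in Section~\ref{a_app}.

\subsection{Lemmas on Single Neurons}\label{a_neurons}

In this section and the next, $\psi$ is a continuous function on an interval $D$, possibly $D=\rr$. Its neurons are defined as before, with the restriction $[p,p+h]\subseteq D$, and the two assumptions refer to these neurons. Let $\GG$ be the closure of the set of neurons in $C([0,1])$. If $g\in\GG$, then every neuron of $g$ belongs to $\GG$.

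For $0\leq u<v\leq1$ and $0<\eta<1$, a \textit{$(u,v,\eta)$-threshold} is a continuous function $\theta:[0,1]\to[-\eta,1+\eta]$ with $\theta\leq\eta$ on $[0,u]$ and $\theta\geq1-\eta$ on $[v,1]$. A ramp is \textit{singular} if its derivative is zero almost everywhere.

\begin{lem}\label{lem_cases}
Under Assumption~\ref{ass_R}, at least one of the following holds:
\begin{enumerate}[(a)]
\item $\GG$ contains the identity,
\item for all $u$, $v$ and $\eta$, some neuron is a $(u,v,\eta)$-threshold,
\item $\GG$ contains a singular ramp.
\end{enumerate}
\end{lem}
\begin{proof}
Choose neurons $g_\nu$ and ramps $r_\nu$ as in the assumption, with $\|g_\nu-r_\nu\|_\infty\to0$. Along a subsequence, the probability measures $dr_\nu$ converge weakly to a measure $\mu$, and $\mu([1/3,2/3])\geq\kappa$.

Suppose that $\mu$ has an atom of mass $a$ at some $t_0\in[1/3,2/3]$. Choose $0<h<1/3$ with $\mu([t_0-h,t_0+h]\setminus\{t_0\})<a\eta/2$, and put $A(t)=t_0+h(t-\frac{u+v}2)$. The upper limit of the $dr_\nu$-mass of the closed set $A([0,u]\cup[v,1])$ is less than $a\eta/2$. The lower limit of the mass of the open set $A((u,v))$ is at least $a$. So, for large $\nu$, the affine normalization of $r_\nu\circ A$ to a ramp is a $(u,v,\eta/2)$-threshold, and the normalizing factors are bounded. The same normalization of $g_\nu\circ A$ is then a $(u,v,\eta)$-threshold for large $\nu$. This is (b).

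Otherwise, the $r_\nu$ converge at each point of $[1/3,2/3]$ to a continuous non-constant function. By monotonicity the convergence is uniform there. After rescaling, $\GG$ contains a ramp $r$. If $r$ has a finite positive derivative at some $p\in(0,1)$, then $(r(p+ht)-r(p))/(hr'(p))\to t$ uniformly as $h\downarrow0$, which gives (a). If not, then $r$ is singular, because monotone functions are differentiable almost everywhere.
\end{proof}

\begin{lem}[Thresholds]\label{lem_thr}
If $\GG$ contains a singular ramp then, for all $u$, $v$ and $\eta$, some non-empty composition of ramps in $\GG$ is a $(u,v,\eta)$-threshold.
\end{lem}
\begin{proof}
Shrinking $[u,v]$, we may assume that $v-u\leq1-\eta$. Let $\lambda$ be the supremum of $\theta(v)-\theta(u)$ over all compositions $\theta$ of ramps in $\GG$, including the empty one. Then $0<\lambda\leq1$, and it is enough to show that $\lambda=1$. Take a maximizing sequence along which $(\theta(u),\theta(v))$ converges to some $(u^*,v^*)$, so that $v^*-u^*=\lambda$.

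Let $r\in\GG$ be a singular ramp and $\mu=dr$. For an interval $I=[p,p+h]$, put $I^*=[p+u^*h,p+v^*h]$. We claim that
\begin{equation}\label{eq_dens}
\mu(I^*)\leq\lambda\mu(I)\qquad\text{whenever }I\subseteq[0,1].
\end{equation}
This is clear if $\mu(I)=0$. Otherwise, $t\mapsto(r(p+ht)-r(p))/\mu(I)$ is a ramp in $\GG$. Applying it after each member of the maximizing sequence, and passing to the limit, gives \eqref{eq_dens}.

Suppose that $\lambda<1$. Every compact interval $J$ equals $I^*$ for an interval $I\supseteq J$ of length $|J|/\lambda$. If $J\subseteq[\epsilon,1-\epsilon]$ and $0<|J|\leq\epsilon$, enlarge $J$ repeatedly in this way until its length lies in $(\lambda\epsilon,\epsilon]$. All these intervals lie in $[0,1]$, and by \eqref{eq_dens} the ratio of mass to length never decreases. Hence $\mu(J)\leq|J|/(\lambda\epsilon)$. Thus $r$ is locally Lipschitz on $(0,1)$. Since $r'=0$ almost everywhere, $r$ is constant, which is a contradiction.
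\end{proof}

\begin{lem}[Memory]\label{lem_mem}
Suppose that $\GG$ contains a singular ramp, and let $k\geq1$. There are a non-decreasing $\tau\in\GG$ and points $0\leq p_0<q_0<p_1<q_1<\dots<p_k<q_k\leq1$ such that $\tau(q_i)=q_i$ and $\tau(t)>t$ on $[p_i,q_i)$ for every $i$. Consequently, the iterates $\tau^N(p_i)$ increase to $q_i$.
\end{lem}
\begin{proof}
Let $r$ be the singular ramp and put $e(t)=r(t)-t$. Since $e'=-1$ almost everywhere, every open subinterval of $[0,1]$ contains points $s<s'$ with $e(s)>e(s')$. Since $e$ is non-constant and $e(0)=e(1)$, there are also $t_1<t_2$ and a level $\ell$ with $e(t_1)<\ell<e(t_2)$.

Suppose that $e-\ell$ has alternating strict signs $-,+,\dots$ at $t_1<\dots<t_M$, and let $\epsilon=\min_i|e(t_i)-\ell|$. Between $t_1$ and $t_2$ there is an open interval on which $|e-\ell|<\epsilon$. Choose $s<s'$ in it, and a level $\ell'$, with $e(s)>\ell'>e(s')$. Then $|\ell'-\ell|<\epsilon$, so $e-\ell'$ has alternating strict signs at $t_1,s,s',t_2,\dots,t_M$.

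Repeating this, we find a level $\ell$ with $k+1$ successive pairs of points of signs $+,-$. Let $p_0,\dots,p_k$ be the first points of these pairs, let $q_i$ be the first zero of $e-\ell$ after $p_i$, and put $\tau=r-\ell$. The iterates of $p_i$ are non-decreasing and stay in $[p_i,q_i]$, where $q_i$ is the only fixed point.
\end{proof}

\subsection{Simulating an Arbitrary Layer}\label{a_sim}

Fix $k\geq1$, and let $X_i=[\frac{i-1}k,\frac ik]$ for $1\leq i\leq k$. A \textit{register} is a continuous function on $[0,1]$. It represents the value held by the network as a function of one input coordinate. We use three notions.
\begin{itemize}
\item A register $y$ is \textit{separated} if $\max_{[0,(j-1)/k]}y<\min_{[j/k,1]}y$ for $1\leq j\leq k$. The identity is separated.
\item A register $\theta$ is an \textit{$\eta$-switch at $j$} if $-\eta\leq\theta\leq1+\eta$ everywhere, $\theta\leq\eta$ on $X_i$ for $i<j$, and $\theta\geq1-\eta$ on $X_i$ for $i>j$. One is obtained from any separated register by rescaling it into $[0,1]$ and applying a suitable threshold.
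\item A register $z$ \textit{follows $u=(u_0,\dots,u_k)\in\rr^{k+1}$ within $\epsilon$} if, for each $i$, every point of $z(X_i)$ is within $\epsilon$ of the segment joining $u_{i-1}$ and $u_i$.
\end{itemize}
We write $u^{[j]}$ for the vector with entries $u_{\min(i,j)}$, $0\leq i\leq k$.

\begin{lem}[Carrying Forwards]\label{lem_fwd}
Under Assumption~\ref{ass_F}, if $y$ is separated then $g\circ A\circ y$ is separated for some affine map $A$, sending the range of $y$ into $[0,1]$, and some neuron $g$.
\end{lem}
\begin{proof}
Take $A$ increasing. Let $\delta$ be the smallest of the $k$ gaps witnessing that $A\circ y$ is separated, and let $g$ have level sets of diameter less than $\delta$. Then $g(t)-g(s)$ does not vanish on the convex set $\{(s,t)\in[0,1]^2:t-s\geq\delta\}$. Replacing $g$ by $-g$ if necessary, it is positive there, and the claim follows.
\end{proof}

\begin{lem}[Carrying Backwards]\label{lem_bwd}
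Under Assumption~\ref{ass_R}, for every $u$ and $\epsilon>0$ there are a neuron $g$, a vector $u'$ and an $\epsilon'>0$ with the following property. If $z$ follows $u'$ within $\epsilon'$, then $z$ takes values in $[0,1]$ and $g\circ z$ follows $u$ within $\epsilon$. Moreover, $u'_i=u'_j$ whenever $u_i=u_j$.
\end{lem}
\begin{proof}
Choose an increasing affine map $A$ with all $u_i$ in $A((0,1))$. Choose a ramp $r$ and a neuron $g$ within $\epsilon/2$ of $A\circ r$. Let $u'_i\in(0,1)$ be the least preimage of $u_i$ under $A\circ r$. Being monotone, $A\circ r$ maps the segment joining $u'_{i-1}$ and $u'_i$ into the segment joining $u_{i-1}$ and $u_i$. By uniform continuity, any small enough $\epsilon'$ works.
\end{proof}

\begin{lem}[Writing]\label{lem_write}
Let $z$ follow $u^{[j-1]}$ within $\epsilon/2$, and let $\theta$ be an $\eta$-switch at $j$ with $\eta|u_j-u_{j-1}|\leq\epsilon/2$. Then $z+(u_j-u_{j-1})\theta$ follows $u^{[j]}$ within $\epsilon$.
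\end{lem}
\begin{proof}
On $X_i$ with $i<j$, the added term has size at most $\epsilon/2$. On the other cells, $z$ is within $\epsilon/2$ of $u_{j-1}$. On $X_j$, the added term is within $\epsilon/2$ of the segment joining $0$ and $u_j-u_{j-1}$. On the later cells, it is within $\epsilon/2$ of $u_j-u_{j-1}$.
\end{proof}

Consider continuous maps from compact subsets of Euclidean spaces to Euclidean spaces. Call a class of such maps \textit{closed} if it is stable under restriction, composition, composition with affine maps on either side, and uniform limits.

The uniform limits of $\sigma$-networks of width at most $W$ form a closed class. Indeed, to approximate $G\circ F$, first choose a network close to $G$ on the range of $F$. This network is uniformly continuous near that range, so it remains to choose a network close enough to $F$.

\begin{prop}[Simulation]\label{prop_sim}
Let $\psi$ be non-affine and satisfy Assumptions~\ref{ass_F} and~\ref{ass_R}. Suppose that a closed class contains every layer $(t_i)_i\mapsto(g_i(t_i))_i$ on $[0,1]^{w+2}$ whose components $g_i$ are neurons of $\psi$. Then it contains $(t_i)_i\mapsto(f_i(t_i))_i$ on $[0,1]^w$ for all $f_1,\dots,f_w\in C([0,1])$.
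\end{prop}
\begin{proof}
Since the class is closed, we may use layers of at most $w+2$ functions from $\GG$, with arbitrary affine maps between them. We distinguish the cases of Lemma~\ref{lem_cases}.

\medskip\noindent\textit{Step 1: case (a).}
This is the register argument of \cite{KL}. One neuron now carries any bounded quantity unchanged. It is therefore enough to turn one coordinate $t$ into an approximation of $f(t)$ using three neurons.

Suppose that $\psi$ is not a polynomial. Then the neurons span a dense subspace of $C([0,1])$, by the argument of \cite{LLPS}. To recall it, let $p$ be interior to $D$ and let $\varphi$ be a smooth mollifier with small support. The closed span contains $t\mapsto(\psi*\varphi)(p+ht)$ for small $h\geq0$. Taking $j$ derivatives at $h=0$, it contains $(\psi*\varphi)^{(j)}(p)\,t^j$, and the coefficient is non-zero for some $p$ and $\varphi$. Now a finite sum of neurons is computed by successive layers $(t,z)\mapsto(t,z+g(t))$, each of which uses three neurons.

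If $\psi$ is a polynomial, choose an interior point $p$ with $\psi'(p)\psi''(p)\neq0$. As $h\to0$,
\[
\frac{\psi(p+ht)-\psi(p)}{h\psi'(p)}\to t,\qquad
\frac{\psi(p+ht+hz)-\psi(p+ht)-\psi(p+hz)+\psi(p)}{h^2\psi''(p)}\to tz,
\]
uniformly on compacts. So three neurons give $(t,z)\mapsto(t,tz)$, and Horner's scheme gives every polynomial in $t$. This settles case (a).

\medskip
In cases (b) and (c), fix $k$. We first arrange that each input coordinate has a \textit{source} register with the following property.
\begin{quote}
$(\ast)$ The source can be carried indefinitely by one neuron per layer. Starting at any time, one further neuron per layer computes from it an $\eta$-switch at $j$ in exactly $T(j,\eta)\geq1$ layers, where $T(j,\eta)$ does not depend on the starting time.
\end{quote}
In case (b), the input coordinates are themselves sources. We keep them separated by Lemma~\ref{lem_fwd}, and $T(j,\eta)=1$.

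\medskip\noindent\textit{Step 2: sources in case (c).}
Take $\tau$, $p_i$ and $q_i$ from Lemma~\ref{lem_mem}. Put $q=(q_0,\dots,q_k)$ and $\gamma=\frac12\min_i(q_i-p_i)$. Say that a register $z$ is \textit{stored up to $j$} if
\[
z(X_i)\subseteq[p_{\min(i-1,j)},\,q_{\min(i,j)}]\qquad(1\leq i\leq k).
\]
Applying $\tau$ preserves this property. Moreover, $\tau^N\circ z$ then follows $q^{[j]}$ within $\gamma/2$ for all large $N$.

Let $y$ be a separated register, carried throughout by Lemma~\ref{lem_fwd}. Start a second register at the constant $z=q_0$, which is stored up to $0$, and carry it by $\tau$. Suppose that $z$ is stored up to $j-1$. Wait until it follows $q^{[j-1]}$ within $\gamma/2$ at all later times. In a third neuron, use Lemma~\ref{lem_thr} to compute from the current value of $y$ a $(\gamma/2)$-switch $\theta$ at $j$. Then replace $z$ by
\[
z+(q_j-q_{j-1})\theta-\gamma .
\]
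By Lemma~\ref{lem_write}, and because $q_i-2\gamma\geq p_i$, the result is stored up to $j$. After $k$ rounds, discard $y$.

Treat the $w$ coordinates in turn. Those not yet treated are carried by Lemma~\ref{lem_fwd}, and those already stored are carried by $\tau$. This uses $w+2$ neurons. A register stored up to $k$ is at most $q_{j-1}$ on $X_i$ for $i<j$, and at least $p_j$ on $X_i$ for $i>j$. This stays true under $\tau$. Hence one fixed $(q_{j-1},p_j,\eta)$-threshold from Lemma~\ref{lem_thr} produces an $\eta$-switch at $j$ at any time, and $(\ast)$ holds.

\medskip\noindent\textit{Step 3: one output.}
We claim that, for every $u$ and $\epsilon>0$, two spare neurons can produce from a source a register following $u$ within $\epsilon$, in a number of layers that does not depend on the starting time. We use induction on an index $j$ with $u=u^{[j]}$. If $j=0$, take the constant $u_0$.

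For $j\geq1$, choose $\eta$ as in Lemma~\ref{lem_write} and let $T=T(j,\eta)$. Apply Lemma~\ref{lem_bwd} $T$ times, starting from $(u^{[j-1]},\epsilon/2)$. This gives $T$ neurons and a pair $(u',\epsilon')$ with $u'=(u')^{[j-1]}$. By induction, produce a register following $u'$ within $\epsilon'$. Carry it through these $T$ neurons, while the other spare neuron computes an $\eta$-switch at $j$. Lemma~\ref{lem_write} completes the induction.

\medskip\noindent\textit{Step 4: all outputs.}
Fix $\epsilon>0$. We want the $l$-th output to follow $u^l=(f_l(i/k))_{i=0}^k$ within $\epsilon$. Plan the procedures of Step 3 in the order $l=w,\dots,1$. When $l$ is reached, the total duration $L_l$ of the procedures for $l+1,\dots,w$ is known. Apply Lemma~\ref{lem_bwd} $L_l$ times to $(u^l,\epsilon)$, and take the resulting pair as the target of the $l$-th procedure.

Now execute the procedures in the order $l=1,\dots,w$. When the $l$-th ends, discard its source and carry its output through the $L_l$ chosen neurons. During that procedure, the network holds $l-1$ outputs, $w-l+1$ sources and two spare registers, so its width is $w+2$. At the end, the $l$-th output differs from $f_l$ by at most
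\[
\epsilon+\max_{|s-t|\leq1/k}|f_l(s)-f_l(t)| .
\]
This tends to zero as $k\to\infty$ and $\epsilon\to0$.
\end{proof}

\subsection{Proof of Main Results}\label{a_main}

\begin{proof}[Proof of Theorem~\ref{thrm_two}]
On a compact set, a $\tilde\sigma$-network of width $w$ is a composition of affine maps and of coordinate-wise continuous maps on $[0,1]^w$. By Proposition~\ref{prop_sim} with $\psi=\sigma$, it is a uniform limit of $\sigma$-networks of width at most $w+2$. The last statement follows from \eqref{eq_HS}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_verify}]
Let $\sigma$ be non-constant and of bounded variation on a compact interval. Write $d\sigma=\xi\,d\nu$ there, where $\xi=\pm1$ and $\nu$ is a non-zero finite measure without atoms. Put $I_h=[x-h,x+h]$. By the differentiation theorems for Radon measures \cite[Chapter 2]{Ma}, $\nu$-almost every interior point $x$ satisfies
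\[
\liminf_{h\downarrow0}\frac{\nu(I_h)}h>0,\qquad
\int_{I_h}|\xi-\xi(x)|\,d\nu=o(\nu(I_h)).
\]
Fix such an $x$. There are arbitrarily small $h$ with $\nu(I_{h/3})\geq\nu(I_h)/4$, since otherwise $\nu(I_{3^{-j}})=O(4^{-j})$. For these $h$, the ramp $r(t)=\nu([x-h,x-h+2ht])/\nu(I_h)$ satisfies $r(2/3)-r(1/3)\geq1/4$. It is uniformly within $o(1)$ of the neuron
\[
t\mapsto\xi(x)\big(\sigma(x-h+2ht)-\sigma(x-h)\big)/\nu(I_h).
\]
This proves Assumption~\ref{ass_R}.

In case (i), some neuron is an injective ramp, which gives both assumptions. In the other two cases we show that the identity is a uniform limit of neurons. This also gives both, because a function within $\delta$ of the identity has level sets of diameter at most $2\delta$. In case (ii), use difference quotients as in Lemma~\ref{lem_cases}.

In case (iii), fix $\alpha<1$. The ratio $|\sigma(p+h)-\sigma(p)|/h^\alpha$ tends to zero uniformly as $h\to0$, because $\sigma$ is H\"older with a larger exponent. It therefore attains a positive maximum over the subintervals $[p,p+h]$. A maximizer gives a neuron with $g(0)=0$, $g(1)=1$ and $|g(t)-g(s)|\leq|t-s|^\alpha$. Thus $1-(1-t)^\alpha\leq g(t)\leq t^\alpha$, and we let $\alpha\uparrow1$.
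\end{proof}

The proof of Theorem~\ref{thrm_gap} needs a quantitative fact about horizontal chords. It combines the additivity property behind Hopf's chord theorem \cite{Ho} with the Raikov-Kneser inequality \cite{Kn}. The latter states that non-empty open subsets $U,V$ of a circle, with its normalized measure, satisfy $|U+V|\geq\min(1,|U|+|V|)$.

\begin{lem}[Most Short Chords Occur]\label{lem_chord}
Suppose that $\sigma(s)=\sigma(s+\ell)$ and $0<d_0\leq\ell$. For all $d\in(0,d_0)$ outside a set of measure at most $4d_0^2/\ell$, there is a $u\in[s,s+\ell-d]$ with $\sigma(u+d)=\sigma(u)$.
\end{lem}
\begin{proof}
Let $P$ be the open set of $d\in(0,\ell)$ such that $\sigma(u+d)>\sigma(u)$ for all $u\in[s,s+\ell-d]$. The number $\ell$ is not a sum of elements of $P$, since otherwise $\sigma(s+\ell)>\sigma(s)$.

Fix $d\in P$, and put $\eta=|P\cap(0,d)|/d\in(0,1]$ and $j=\lfloor1/\eta\rfloor+1$. Let $U$ be the image of $P\cap(0,d)$ in $\rr/d\mathbb{Z}$. The $(j-1)$-fold sum of $U$ has normalized measure at least $(j-1)\eta>1-\eta$, so it meets $\ell-U$. Hence $\ell=d_1+\dots+d_j+Md$, with $d_i\in P\cap(0,d)$ and $M\in\mathbb{Z}$. Necessarily $M<0$, so $\ell<jd\leq2d/\eta$. That is, $|P\cap(0,d)|\leq2d^2/\ell$.

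Taking the supremum over $d\in P\cap(0,d_0)$ gives $|P\cap(0,d_0)|\leq2d_0^2/\ell$. The same holds for the set defined by $-\sigma$. For every other $d$, the intermediate value theorem provides $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm_gap}]
Since Assumption~\ref{ass_F} fails, there is a $\delta\in(0,1]$ such that every compact interval $I$ contains two points, at distance at least $\delta|I|$, at which $\sigma$ takes the same value. Let the first layer be $(\sigma(a_i\cdot x+b_i))_{i=1}^w$, with $w\leq2n-1$. It is enough to find $x,y$ in the closed unit ball, with the same image under this layer, such that
\[
\|y\|^2-\|x\|^2\geq\delta/(80n^2).
\]
By compactness, the parameters for which such a pair exists form a closed set. We may therefore assume that any $n$ or fewer of the $a_i$ are linearly independent.

We split the neurons into two groups, as in the complement property from phase retrieval \cite{BCE}. For a set $B$ of indices, let $V(B)$ be the $|B|$-dimensional volume of the parallelepiped spanned by $(a_i)_{i\in B}$, with $V(\emptyset)=1$. Choose a partition $\{1,\dots,w\}=B\sqcup B'$ that maximizes $V(B)V(B')$. The maximum is positive, so each part is linearly independent and has at most $n$ elements. Name the parts so that $|B'|\leq n-1$, and let $z$ be a unit vector orthogonal to $a_j$ for all $j\in B'$.

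For $i\in B$, let $h_i>0$ be the distance from $a_i$ to the span of the other vectors indexed by $B$. Moving $i$ from $B$ to $B'$ multiplies $V(B)V(B')$ by $\dist(a_i,\operatorname{span}\{a_j:j\in B'\})/h_i$. Maximality gives
\begin{equation}\label{eq_max}
|a_i\cdot z|\leq\dist(a_i,\operatorname{span}\{a_j:j\in B'\})\leq h_i .
\end{equation}
Let $(v_i)_{i\in B}$ be the basis dual to $(a_i)_{i\in B}$ in their span. Then $\|v_i\|=1/h_i$.

For $i\in B$, let $I_i$ be the compact interval with center $c_i=a_i\cdot z/2+b_i$ and radius $h_i/(4n)$. It contains two points at distance $\ell_i\geq\delta h_i/(2n)$ at which $\sigma$ takes the same value. Put $t_0=\delta/(20n^2)$. Call $t\in(0,t_0)$ \textit{bad for $i$} if there is no $u\in I_i$ with $\sigma(u+t\,a_i\cdot z)=\sigma(u)$. If $a_i\cdot z=0$, no $t$ is bad. Otherwise, apply Lemma~\ref{lem_chord} with $d_0=t_0|a_i\cdot z|\leq\ell_i$. By \eqref{eq_max}, the set of bad $t$ has measure at most
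\[
4t_0^2|a_i\cdot z|/\ell_i\leq8nt_0^2/\delta .
\]
The union of these sets has measure at most $8n^2t_0^2/\delta<t_0/2$. So some $t\in(t_0/2,t_0)$ is bad for no $i\in B$. Choose corresponding points $u_i\in I_i$, and set
\[
x=\frac z2+\sum_{i\in B}(u_i-c_i)v_i,\qquad y=x+tz .
\]
For $i\in B$ we have $a_i\cdot x+b_i=u_i$, so these neurons agree at $x$ and $y$. The neurons in $B'$ agree because their weights are orthogonal to $z$. Finally, $\|x-z/2\|\leq1/4$. Thus both points lie in the unit ball, and
\[
\|y\|^2-\|x\|^2\geq2t\,x\cdot z\geq t/2\geq\delta/(80n^2).\qedhere
\]
\end{proof}

\begin{lem}[One Neuron per Input]\label{lem_one}
Under Assumption~\ref{ass_F}, $w_\sigma(n,m)\leq n+w_\sigma(m+2,m+1)$.
\end{lem}
\begin{proof}
Assume that $W=w_\sigma(m+2,m+1)$ is finite. It is enough to approximate a polynomial map $f:[0,1]^n\to\rr^m$. Such a map is computed, using a state $(P,Z)\in\rr\times\rr^m$, by a fixed finite list of operations. Each operation is either affine in $(P,Z)$ or multiplies $P$ by an input coordinate.

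Fix $k$. Keep each of the $n$ input coordinates in a separated register, by Lemma~\ref{lem_fwd}. For a separated register $y$, let $\theta_j:\rr\to[0,1]$ be continuous, equal to $0$ on $y([0,(j-1)/k])$ and to $1$ on $y([j/k,1])$. Then $G=\frac1k\sum_j\theta_j$ takes values in $[0,1]$ and satisfies $|G(y(t))-t|\leq1/k$.

To perform a multiplication, take $G$ for the current value $y$ of the relevant register. Approximate $(y,P,Z)\mapsto(P\,G(y),Z)$ within $\eta$, on the compact set of values that occur, by a network of width at most $W$. Carry the $n$ registers alongside it for as many layers as it has. The total width is at most $n+W$. Since the list of operations is fixed, the output tends uniformly to $f$ as $k\to\infty$ and $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm_general}]
Suppose that $w_\sigma(n,m)=q<\infty$ for some $n$ and $m$. Restricting to one input and one output coordinate shows that $t\mapsto t^2$ is a uniform limit on $[0,1]$ of networks in $\NN^\sigma_{1,1;q}$.

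Conversely, let $\psi$ be an injective non-affine limit of such networks. It is strictly monotone, so it satisfies both assumptions with $D=[0,1]$. A layer of $w+2$ neurons of $\psi$ is a uniform limit of $\sigma$-networks of width at most $q(w+2)$: run $w+2$ copies of the same approximation of $\psi$ in parallel. Proposition~\ref{prop_sim} and \eqref{eq_HS} now give $w_\sigma(n,m)\leq q(n+m+2)$ for all $n$ and $m$, as in the proof of Theorem~\ref{thrm_two}.

Thus either $\sigma$ is of type III or this bound holds for some $q$. Suppose the latter. If Assumption~\ref{ass_F} fails, then $\sigma$ is of type II by Theorem~\ref{thrm_gap}. If it holds, then Lemma~\ref{lem_one} gives $w_\sigma(n,m)\leq n+q(2m+5)\leq n+7qm$, which is type I. Types I and II exclude each other, as is seen by taking $m=1$ and $n$ large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_BV}]
Taking $n=4$ and $m=1$ shows that (i) implies (ii). Affine activation functions are not universal, so (ii) implies (iii) by Theorem~\ref{thrm_gap}. Finally, (iii) implies (i) by Proposition~\ref{prop_verify} and Theorem~\ref{thrm_two}.
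\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm_geom}]
(i) Let $\sigma$ have $N$ monotone pieces, and let $0<\epsilon<1$. Since $S_\sigma$ is not porous, there is a compact interval $I$ all of whose open subintervals of length $\epsilon|I|$ meet $S_\sigma$. It contains a compact interval $J$, with $|J|\geq|I|/N$, on which $\sigma$ is monotone. Each level set of $\sigma|_J$ is an interval whose interior misses $S_\sigma$, so its length is less than $N\epsilon|J|$. Hence Assumption~\ref{ass_F} holds, and Corollary~\ref{cor_BV} applies.

(ii) Fix $x_2,\dots,x_n$, and divide the range of $x_1$ into $k$ equal cells. A first-layer neuron is constant on a cell unless its affine input maps some point of that cell into $S_\sigma$. By $s$-homogeneity, with a constant $C\geq1$, this happens for at most $3Ck^s$ cells. Take $k=\lceil(6Cw)^{1/(1-s)}\rceil$. Then the first layer, and therefore $F$, is constant on each of at least $k/2$ cells. On each of them, the integral of $|F-x_1|$ in $x_1$ is at least $1/(4k^2)$. Summing, and integrating over the other coordinates, gives the lower bound $1/(8k)$. This proves \eqref{eq_rate}.
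\end{proof}

\subsection{Proof of Applications}\label{a_app}

\begin{proof}[Proof of Proposition~\ref{prop_cantor}]
Each $b$-adic interval of length $b^{-j}$ has mass $0$ or $q^{-j}$, and those of positive mass have exactly $q$ children of positive mass. So $\sigma$ is $s$-H\"older and $S_\sigma$ is $s$-homogeneous. Also, $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[1,\infty)$. The lower bound follows from \eqref{eq_rate}.

For the upper bound, let $k=b^j$, and consider the following average of $r^j=k^{1-s}$ neurons:
\[
\iota(t)=r^{-j}\sum_{e\in\{0,\dots,r-1\}^j}\sigma\Big(t-\sum_{i=1}^jqe_ib^{-i}\Big).
\]
It is the distribution function of a random number in $[0,1]$ whose first $j$ digits are independent and uniform. Hence $\iota$ is non-decreasing, is at most $1$, and fixes $0,1/k,\dots,1$. Carry the $n$ inputs by $\iota$. The carried point $\tilde x$ then stays in every closed grid cube that contains $x$. Carry by $\iota$ also an output $y$, initially $0$.

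For a grid cube $Q=\prod_i[\alpha_i,\alpha_i+1/k]$, two layers with at most $2n$ further neurons compute
\[
\beta_Q=\sigma\Big(1-2n+\sum_{i=1}^n\big[\sigma(1+k(\tilde x_i-\alpha_i))+\sigma(2-k(\tilde x_i-\alpha_i))\big]\Big)\in[0,1].
\]
This equals $1$ if $\tilde x\in Q$, and $0$ if $\tilde x$ is at distance at least $1/k$ from $Q$. For $l=1,\dots,k$ in turn, and for every grid cube $Q$ that meets $\{f\geq l/k\}$, replace $y$ by $\iota_l(y+\beta_Q/k)$, where
\[
\iota_l(t)=\iota(t+1-l/k)-1+l/k .
\]
The map $\iota_l$ is non-decreasing, is at most $l/k$, and fixes $0,1/k,\dots,l/k$.

By induction, after stage $l$ we have $0\leq y\leq l/k$, with $y=l/k$ wherever $f\geq l/k$. Later operations preserve the inequality $y\geq l/k$, so finally $y\geq f-1/k$. If some $\beta_Q$ is positive at $x$ during stage $l$, then $f(x)\geq(l-3)/k$. After the last such stage, the inequality $y\leq l/k$ is preserved. If there is no such stage, then $y$ remains $0$. So finally $y\leq f+3/k$. We have reached error $3/k$ with width $(n+1)k^{1-s}+2n$, for every power $k$ of $b$.
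\end{proof}

\begin{proof}[Proof of Example~\ref{ex_W}]
We have $\sigma(x)-\frac12\sigma(4x)=\dist(x,\mathbb{Z})$. Theorem~\ref{thrm_two} applies to the right-hand side, and each of its neurons costs two neurons of $\sigma$. This gives the upper bound.

Let $j\geq0$, $x\in4^{-j}\mathbb{Z}$ and $h=4^{-j}/2$. At $x$, $x+h$ and $x+2h$, the $j$-th term of the series equals $0$, $2^{-j-1}$ and $0$, and all later terms vanish. The sum of the earlier terms has Lipschitz constant at most $2^j-1$, so it changes by less than $2^{-j-1}$ over a distance $h$. Hence $\sigma(u+h)-\sigma(u)$ is positive at $u=x$ and negative at $u=x+h$, and so vanishes in between.

Every interval $I$ with $|I|<8$ contains such an interval $[x,x+2h]$ with $h\geq|I|/16$. A longer compact interval contains two points at distance $\lfloor|I|\rfloor$, at which $\sigma$ takes the same value by periodicity. So Assumption~\ref{ass_F} fails, and Theorem~\ref{thrm_gap} gives the lower bound.
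\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_geo}]
By \cite[Theorem 3.3]{KB}, a continuous injective feature map and a surjective readout map with a continuous section carry dense families to dense families. By \cite[Proposition 3.7]{KB}, the converse also holds when both maps are homeomorphisms. Apply these statements to $\NN^\sigma_{n,m;w}$, and use Theorem~\ref{thrm_two}.
\end{proof}

\end{document}
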